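\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\budget}{\mathcal{G}}
\newcommand{\CC}{\mathcal{CC}}
\newcommand{\oopt}{\mathit{Opt}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\rel}{\mathit{rel}}
\newcommand{\LST}{\mathit{LST}}
\newcommand{\Swap}{\textsf{Exchange}}
\newcommand{\Shift}{\textsf{Shift}}
\newcommand{\Update}{\textsf{Update}}

\title{Zero-Carbon Workflow Scheduling with Fixed Mapping\\
Can Require Exponentially Many Forecast Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To shift the tasks of a workflow toward green periods, a scheduler must know when these periods occur. We study carbon-aware scheduling with a fixed mapping and a deadline of $T$ time units when the green power budget is random and the scheduler can sample possible futures from a forecast simulator. Suppose that some adaptive policy never uses brown energy. On one processor, $O(T^2)$ samples suffice to avoid brown energy with probability $99\%$. On two processors that communicate, or three that do not, success with probability above $1\%$ requires $2^{\Omega(T^{1/5})}$ samples for a worst-case forecast model. With $O(1/\eta)$ processors the bound becomes $2^{\Omega(T^{1-\eta})}$, which nearly matches the size of a full scenario tree. These bounds need no complexity assumption. The same argument gives an exponential sampling lower bound for multistage stochastic linear programs with payoffs in $[0,1]$. We also give an approximation scheme for any fixed number of processors and any forecast model. It runs tasks in a fraction $1-\varepsilon$ of their nominal time, has an additive error of $\varepsilon$ times the full-load energy, and uses $\exp(O(\varepsilon^{-4}\log^7T))$ samples and operations. A dependence that is exponential in a power of $1/\varepsilon$ cannot be avoided.
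\end{abstract}

\section{Introduction}

A computing center with solar or wind power can lower its emissions by choosing when to run each task. Schweisgut, Benoit, Robert and Meyerhenke~\cite{source} formalize this choice for a workflow whose tasks are already mapped and ordered. The processors share a green power budget that varies over time, and the goal is to meet a deadline with as little energy above the budget as possible. Their algorithms receive the entire power profile in advance.

In practice the profile is only forecast. A general way to describe a forecast is a simulator that takes the observations made so far and generates a possible future. The scheduler may revise its plan as observations arrive. Its natural benchmark is the best adaptive policy, which knows the forecast model but not the future.

Sampling a full scenario tree reaches this benchmark, at a cost exponential in the horizon. Recent work avoids the exponential cost, at fixed accuracy, for optimal stopping and for several convex problems~\cite{goldberg,cetin,zhang}. One may hope for the same here, especially on a few processors, where dynamic programming solves the problem for a known profile in time polynomial in $T$. We show that this hope fails if the goal is zero carbon. It holds, with quasi-polynomial cost, if we accept a small error and a small speed margin.

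\paragraph*{Contributions.}
In items (i) and (ii), a policy with zero carbon cost in every scenario is assumed to exist.
\begin{enumerate}
\item[(i)] On one processor, polynomially many samples give zero cost with high probability (Theorem~\ref{th.one}).
\item[(ii)] Our main result is that on two communicating processors, or three without communication, $2^{\Omega(T^{1/5})}$ samples are needed in the worst case for any fixed success probability. The exponent $1/5$ tends to $1$ as the number of processors grows (Theorem~\ref{th.main}). This holds for identical processors, tasks of length $1$ or $2$, and unlimited computing time.
\item[(iii)] If the code of the simulator is part of the input, deciding whether a zero-carbon policy exists is PSPACE-hard on three processors (Theorem~\ref{th.pspace}).
\item[(iv)] Every algorithm for multistage stochastic linear programming needs, in the worst case, exponentially many samples in the number of stages. This holds even for payoffs in $[0,1]$ and additive error $0.9$ (Corollary~\ref{cor.lp}).
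\item[(v)] For a fixed number of processors and fixed $\varepsilon$, a scheduler with speed margin $\varepsilon$ comes within $\varepsilon$ times the full-load energy of the best adaptive policy, in time quasi-polynomial in $T$ (Theorem~\ref{th.scheme}). Its exponential dependence on a power of $1/\varepsilon$ is necessary (Corollary~\ref{cor.eps}).
\end{enumerate}

\paragraph*{Outline.}
Section~\ref{sec.related} reviews earlier work, and Section~\ref{sec.framework} defines the model. Items (i)--(iv) are the subject of Section~\ref{sec.complexity}, and item (v) that of Section~\ref{sec.algos}. Section~\ref{sec.conclusion} lists open questions. The appendix contains the remaining proofs.

\section{Related Work}
\label{sec.related}

For a known profile, the fixed-mapping problem is polynomial on one processor and strongly NP-hard when the number of processors is part of the input~\cite{source}. If the mapping and the ordering are free, there is no constant-factor approximation unless $\mathrm{P}=\mathrm{NP}$~\cite{followup}. Chen et al.~\cite{chen} treat preemptive jobs with precedence constraints under known carbon costs. Uncertainty has been studied experimentally by Wiesner et al.~\cite{wiesner}, and through competitive analysis for a single interruptible job by Lechowicz et al.~\cite{lechowicz}.

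The simulator model comes from multistage stochastic programming. Polynomial sample bounds are known for a constant number of stages~\cite{swamy}. Shapiro and Nemirovski~\cite{shapiro} argue from the growth of scenario trees that the general case is intractable. Reaiche~\cite{reaiche} proves a lower bound for one method, sample average approximation. Kearns, Mansour and Ng~\cite{kearns} give exponential upper and lower bounds for planning in Markov decision processes. Their lower bound hides a reward among exponentially many controlled states. In our problem the controlled states are few and known, and decisions do not affect the weather.

In the other direction, Goldberg and Chen~\cite{goldberg} solve optimal stopping to fixed accuracy in polynomial time. Cetin, Chen and Goldberg~\cite{cetin} and Zhang and Jaillet~\cite{zhang} reach error $O(\varepsilon T)$ with $T\exp(\mathrm{poly}(1/\varepsilon))$ samples for sparse packing problems and for certain convex problems. The former also rule out small relative error, using events of exponentially small probability. We know of no earlier exponential lower bound for multistage stochastic linear programs that applies to all algorithms, with bounded payoffs and constant additive error.

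We borrow several ideas. Our hard forecast applies Shamir's secret sharing~\cite{shamir79} recursively. Its analysis uses the error-propagation argument of the sum-check protocol~\cite{lfkn} and a linear-algebra adversary similar to that of Aaronson and Wigderson~\cite{aaronson}. The link between sequential decisions and PSPACE is due to Papadimitriou~\cite{papadimitriou}. Our algorithm uses local distributions in the style of Sherali and Adams~\cite{sherali} and the recursive evaluation of gradient methods from~\cite{cetin,zhang}.

\section{Framework}
\label{sec.framework}

We write $[n]=\{0,\dots,n-1\}$ and $a[n]=\{ax : x\in[n]\}$.

\paragraph{Platform and application.}
We use the model of~\cite{source}. There are $P$ processors, and each directed link acts as a further processor that executes communications. Let $p\le P^2$ be the number of \emph{resources}, that is, of processors and links that carry tasks. The workflow is a DAG $G_c=(V_c,E_c,\omega)$ with positive integer running times $\omega(v)$. The mapping and the ordering are fixed, so the tasks of each resource form a path in $G_c$.

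A \emph{valid schedule} gives integer start times $\sigma(v)\ge0$ with $\sigma(v)+\omega(v)\le T$, and $\sigma(v)\ge\sigma(u)+\omega(u)$ for $(u,v)\in E_c$. Tasks are not preempted. We assume that $T\ge2$ and that a valid schedule exists. The latest start time of $v$ in a valid schedule is $\LST(v)$.

\paragraph{Carbon cost.}
An active resource draws its working power, and $W$ is the sum of all working powers. Let $\budget_t$ be the green budget in time unit $t$ minus the idle power. A negative value can be replaced by $0$, since this changes all costs by the same amount. If $\mathcal{P}_t$ is the working power drawn in time unit $t$, the carbon cost is
\[
\CC=\sum_{t=0}^{T-1}\max(\mathcal{P}_t-\budget_t,0).
\]

\paragraph{Forecasts.}
A \emph{forecast model} is a distribution with finite support over \emph{scenarios} $\xi=(\xi_0,\dots,\xi_{T-1})$. The signal $\xi_t$ is observed at time $t$, and the prefix $\xi_{\le t}$ determines $\budget_t$. The \emph{simulator} takes any prefix of positive probability, observed or not. It returns an independent scenario from the conditional distribution, together with its budgets. One call is one \emph{sample}.

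\paragraph{Optimization problem.}
A \emph{policy} produces a valid schedule and decides from $\xi_{\le t}$ which tasks start at time $t$. It may depend on the model in any way. Let $\oopt$ be the least expected cost of a policy. Then $\oopt=0$ means that some policy has zero cost in every scenario. A \emph{scheduler} is a randomized online algorithm that knows the instance and observes the signals, but accesses the model only through samples. In our lower bounds, an invalid schedule counts as a failure.

\section{Complexity Results}
\label{sec.complexity}

\subsection{Polynomially many samples for one processor}

\begin{theorem}
\label{th.one}
Let $P=1$, $\oopt=0$ and $\delta>0$. A scheduler with at most $T\lceil T/\delta\rceil$ samples has zero cost with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Whenever the processor is free, draw $s=\lceil T/\delta\rceil$ continuations. Start the next task $v$ if it would run entirely on green power in all of them, or if the time is $\LST(v)$. Let $\sigma^*$ be a zero-cost policy. By induction, $v$ starts no later than $\sigma^*(v)$, because at that time every continuation passes the test. In particular, $v$ never starts after a failed test.

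Suppose that starting now would use brown power with conditional probability $q$. The test passes and brown power is then used with probability $q(1-q)^s\le1/(s+1)$. A union bound over the $T$ time units gives the claim.
\end{proof}

\subsection{Exponential lower bound for the multiprocessor case}

\begin{theorem}
\label{th.main}
Fix $P\ge2$ and $\delta\in(0,1)$. Let $\gamma=5$ if $P\le4$, and $\gamma=1+8/(P-2)$ otherwise. For every $K\ge1$, there are an instance with $P$ processors and deadline $T=O(K^\gamma)$, and a finite family of forecast models, such that:
\begin{enumerate}
\item[(a)] every model of the family has $\oopt=0$;
\item[(b)] for every scheduler that draws fewer than $2^{K-1}$ samples, there is a model of the family under which it has zero cost with probability at most $\delta$.
\end{enumerate}
All working powers are $1$, all budgets are integers, and all running times are $1$ or $2$. For $P\ge3$, there is no dependence between different processors. For $P=2$, one link is used.
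\end{theorem}

The number of samples is thus $2^{\Omega(T^{1/\gamma})}$, where $1/\gamma$ tends to $1$ as $P$ grows. For comparison, sparse sampling~\cite{kearns} with discount factor $1-1/T$ and a final reward for zero cost uses $2^{O(T\log^2T)}$ samples, for fixed $P$ and fixed failure probability.

\begin{proof}
We first reduce the problem to a game. A \emph{register game} has $m$ registers with values in $[n]$, all initially $0$, and a fixed number of moves. Each move concerns one or two registers, chosen in advance. When the move begins, a set of allowed changes to these registers is announced. This set may depend on the scenario. The player must make an allowed change, and wins by completing all moves. The next lemma is proved in Appendix~\ref{app.game}.

\begin{lemma}
\label{lem.game}
Fix $m\ge1$. Every register game can be converted into an instance with $m+2$ processors of unit power, no dependence between processors, and running times $1$ or $2$. Each move takes $O(n^4)$ time units, or $O(n^2)$ if $m=1$. Only the budgets depend on the announcements, and those of a move are known when it begins. Every winning play yields a zero-cost schedule, and conversely. Both translations work online, move by move. For $m=1$, two processors and one link can replace the three processors.
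\end{lemma}

\emph{The game.} Let $m=\max(1,P-2)$. Choose a prime $q$ between $(K/\delta)^{1/m}$ and $2(K/\delta)^{1/m}$, and let $\FF$ be the field with $L=q^m\ge K/\delta$ elements. The player holds a value $\tilde z_0=0$. In round $k=1,\dots,K$, the player first chooses $o_k\in\FF$. Then an independent uniform $r_k\in\FF$ is revealed, and the value becomes
\[
\tilde z_k=o_k+r_k\tilde z_{k-1}.
\]
At the end a target $y\in\FF$ is revealed, and the player wins if $\tilde z_K=y$.

This is a register game with $n=q^2$ and $O(K)$ moves. Identify $\FF$ with $\FF_q^m$, and let register $i$ hold the $i$-th coordinates of $\tilde z$ and $o$. A round starts with $m$ moves that set the coordinates of $o$ freely. Multiplication by $r_k$ is linear over $\FF_q$, so $m^2$ moves add $r_k\tilde z$ to $o$, one matrix entry at a time. Another $m$ moves replace $(\tilde z,o)$ by $(o,0)$. After the last round, $m$ moves compare $\tilde z$ with $y$. Lemma~\ref{lem.game} gives $T=O(Kq^8)$, or $T=O(Kq^4)$ if $m=1$. Both are $O(K^\gamma)$.

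\emph{The forecast models.} View the words over $\FF$ of length at most $K$ as the nodes of a tree with root $\emptyset$. A \emph{table} $a$ assigns an element of $\FF$ to each internal node. It defines values
\begin{equation}
\label{eq.z}
z(\emptyset)=0,\qquad z(\nu r)=a(\nu)+r\,z(\nu).
\end{equation}
In the model of table $a$, the signals are $r_1,\dots,r_K$ and the target $y=z(r_1\dots r_K)$. A player who knows $a$ always wins by choosing $o_k=a(r_1\dots r_{k-1})$. This proves (a).

\emph{Few samples reveal nothing about $a(\emptyset)$.} We claim the following. Let $\nu$ be a node of height $h$, and let $Y$ be a set of fewer than $2^h$ leaves of its subtree. For any value of $z(\nu)$, we can choose the table on this subtree so that $z$ vanishes on $Y$.

For $h=0$, the set $Y$ is empty. For $h\ge1$, at most one child $\nu r^*$ has $2^{h-1}$ or more leaves of $Y$ in its subtree. If there is none, take any $r^*$. Set $a(\nu)=-r^*z(\nu)$, and set $a=0$ on the subtree of $\nu r^*$. Then $z$ vanishes on that subtree. Induction applies to all other children, which proves the claim.

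Now draw the table uniformly at random. A simulator call can be answered by drawing the missing $r_k$ and reading $z$ at one leaf. Fix the random bits of the scheduler and of these draws. Consider a possible sequence of calls and answers before $r_1$ is revealed, and let $Y$ be the set of leaves read. We have $|Y|<2^{K-1}$. Applying the claim to every child of the root gives a table $a'$ with $a'(\emptyset)=1$ whose values vanish on $Y$.

By~\eqref{eq.z}, $z$ is linear in the table. So adding a multiple of $a'$ preserves the set of tables that are consistent with this sequence. Hence $a(\emptyset)$ is uniform given the sequence.

\emph{An error is rarely corrected.} Let $z_k=z(r_1\dots r_k)$, and consider the player obtained from the scheduler. Since $\tilde z_1=o_1$ and $z_1=a(\emptyset)$, we have $\tilde z_1=z_1$ with probability at most $1/L$. If $k\ge2$ and $\tilde z_{k-1}\ne z_{k-1}$, then exactly one $r$ satisfies
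\[
o_k+r\tilde z_{k-1}=a(r_1\dots r_{k-1})+rz_{k-1}.
\]
The element $r_k$ is independent of the table and of everything the player has seen, so it equals this $r$ with probability $1/L$. To win, the player needs a first $k\ge1$ with $\tilde z_k=z_k$. This has probability at most $K/L\le\delta$ on average over the tables, and hence for some table. This proves (b).
\end{proof}

The game also gives a bound that does not involve scheduling.

\begin{corollary}
\label{cor.lp}
For $K\ge1$ and $\delta\in(0,1)$, there is a family of $(K+1)$-stage stochastic linear programs that differ only in the distribution of their data and have the following properties. Each stage has $O(K^2/\delta^2)$ variables, which form a probability vector. Every feasible partial solution can be extended, the payoff lies in $[0,1]$, and the optimal expected payoff is $1$. Every online algorithm with fewer than $2^{K-1}$ samples has expected payoff at most $\delta$ on some program of the family.
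\end{corollary}

\begin{proof}
Take $m=1$ above. Stage $k=0,\dots,K$ has variables $x_k(z,o)\ge0$ for $z,o\in\FF$. Require that $x_0$ is a probability vector supported on $z=0$, and that
\[
\sum_o x_k(z',o)=\sum_{(z,o)\,:\,o+r_kz=z'}x_{k-1}(z,o)\qquad(k\ge1,\ z'\in\FF).
\]
The payoff is $\sum_o x_K(y,o)$. The winning strategy gives payoff $1$. Conversely, an online solution defines a player who, holding $z$ after round $k$, draws $o_{k+1}$ with probability proportional to $x_k(z,\cdot)$. The expected payoff equals this player's probability of winning.
\end{proof}

\subsection{PSPACE-hardness for a known simulator}

Giving the forecast model to the scheduler does not remove the difficulty.

\begin{theorem}
\label{th.pspace}
Fix $\delta\in(0,1)$. The input is an instance with three processors, no communication and $T$ in unary, together with a Boolean circuit that implements the simulator. It is PSPACE-hard to distinguish the case $\oopt=0$ from the case where every policy has zero cost with probability at most $\delta$.
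\end{theorem}

\begin{proof}
An interactive proof for quantified Boolean formulas is a register game with one register, so Lemma~\ref{lem.game} applies. Appendix~\ref{app.pspace} gives the details.
\end{proof}

\section{Algorithms}
\label{sec.algos}

We now allow a small error and a small speed margin. With \emph{speed margin} $\varepsilon$, every task and communication $v$ runs for $(1-\varepsilon)\omega(v)$ at unchanged power, and may start at any real time. Decisions for $[t,t+1)$ are based on $\xi_{\le t}$, and the cost is the integral of the power above the budget. The benchmark $\oopt$ still refers to nominal speed.

\begin{theorem}
\label{th.scheme}
Let $\varepsilon\in(0,1)$. There is a scheduler with speed margin $\varepsilon$ that, for every instance with $p$ resources and every forecast model, always respects the dependencies and the deadline, and has expected cost at most $\oopt+\varepsilon WT$. It uses $\exp(O(p\,\varepsilon^{-4}\log^7T))$ samples and operations on real numbers.
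\end{theorem}

The scheduler keeps a distribution over short descriptions of a schedule for each time unit. It learns distributions that are cheap and almost consistent with one another, and follows them. It uses the speed margin to absorb the inconsistencies. We present these three steps in reverse order.

\subsection{Absorbing jumps}

The \emph{state} of a schedule at time $t$ lists the work completed by each resource. There are at most $(T+1)^p$ states, and the valid schedules are the paths through a layered graph of states. Let $c_t(X,X')\in[0,W]$ be the cost of the step from $X$ to $X'$ in time unit $t$. For $t\ge1$, let $\ell(t)$ be the largest power of two that divides $t$.

A \emph{virtual run} reveals at each time $t$ a pair $(X_t,X'_{t+1})$ consisting of the states of some valid schedule at times $t$ and $t+1$. This schedule may change with $t$. For $1\le t<T$, we require that $X_t$ and $X'_t$ can both be reached from a common state in $\ell(t)$ steps. If $X_t\ne X'_t$, the run has a \emph{jump} of size $\ell(t)$ at time $t$.

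\begin{lemma}
\label{lem.jumps}
Given a virtual run whose jumps have total size $B$, we can build online a schedule with speed margin $\varepsilon$ that respects the dependencies and the deadline and costs at most
\[
\sum_t c_t(X_t,X'_{t+1})+4WB/\varepsilon .
\]
\end{lemma}

This schedule releases a task once the virtual run has completed a fraction $\varepsilon/2$ of it, and then starts it as soon as possible. The proof is in Appendix~\ref{app.jumps}.

\subsection{From local distributions to a virtual run}

Let $h=\lceil\log_2T\rceil$ and $\pi(t)=t-\ell(t)$. Define $S(0)=\{0\}$ and $S(t)=S(\pi(t))\cup\{t\}$. Thus $S(t)$ is obtained by successively clearing the lowest nonzero bit of $t$. For $1\le t<T$, we have $|S(t)|\le h+1$ and $\pi(t)\in S(t-1)$. In particular, $S(t)\subseteq S(t-1)\cup\{t\}$.

A \emph{record} for time $t$ lists the states of some valid schedule at the times in $S(t)\cup\{t+1\}$. There are at most $M=(T+1)^{p(h+2)}$ such records. They can be enumerated by reachability tests in the graph of states.

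Let $\mu_t$ be a distribution over the records for time $t$. We measure the inconsistency of $\mu=(\mu_0,\dots,\mu_{T-1})$ by total variation distances between marginals:
\[
e_t=\big\|\mu_{t-1}|_{S(t)}-\mu_t|_{S(t)}\big\|,\qquad
f_t=\big\|\mu_{\pi(t)}|_{S(\pi(t))}-\mu_t|_{S(\pi(t))}\big\|.
\]
Let $F_0=0$ and $F_t=F_{\pi(t)}+f_t$. Write $\langle c_t,\mu_t\rangle$ for the expected cost of the last step of the record. Define
\[
\Psi_\xi(\mu)=\sum_{t=0}^{T-1}\big(\langle c_t,\mu_t\rangle+WF_t\big)
+\frac{4W}{\varepsilon}\sum_{t=1}^{T-1}\ell(t)\,(F_{t-1}+e_t+F_t).
\]
The function $\Psi_\xi$ is convex. If the $\mu_t$ are concentrated on the records of a single valid schedule, it equals the cost of that schedule.

\begin{lemma}
\label{lem.round}
Fix $\xi$ and $\mu$, and reveal $\mu_t$ at time $t$. A randomized online procedure builds a schedule as in Lemma~\ref{lem.jumps} with expected cost at most $\Psi_\xi(\mu)$.
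\end{lemma}

\begin{proof}
Let $\lambda_0=\mu_0$. For $t\ge1$, define a distribution $\lambda_t$ over records as follows. Draw the entries in $S(\pi(t))$ from $\lambda_{\pi(t)}$. Then draw the entries $t$ and $t+1$ from $\mu_t$ conditioned on them. If the condition has probability zero, use any fixed completion to a record. By the triangle inequality,
$\|\lambda_t-\mu_t\|\le\|\lambda_{\pi(t)}-\mu_{\pi(t)}\|+f_t$. Hence $\|\lambda_t-\mu_t\|\le F_t$.

By induction, $\lambda_t$ and $\lambda_s$ have the same marginal on $S(s)$ for every $s\in S(t)$. Since $\pi(t)$ lies in both $S(t-1)$ and $S(t)$, the distributions $\lambda_{t-1}$ and $\lambda_t$ have the same marginal on $S(\pi(t))$. Couple them so that these entries always agree and, given them, entry $t$ agrees as often as possible. Entry $t$ then differs with probability
\[
\big\|\lambda_{t-1}|_{S(t)}-\lambda_t|_{S(t)}\big\|\le F_{t-1}+e_t+F_t.
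\]

Draw a record $\rho_0$ from $\lambda_0$. At time $t$, draw $\rho_t$ from the coupling, conditioned on $\rho_{t-1}$. This uses only $\mu_0,\dots,\mu_t$, and $\rho_t$ has distribution $\lambda_t$. Let $(X_t,X'_{t+1})$ be the last two entries of $\rho_t$. This is a virtual run, because $X_t$ and $X'_t$ are both reachable from the common entry $\pi(t)$. Its step at time $t$ has expected cost at most $\langle c_t,\mu_t\rangle+WF_t$. Lemma~\ref{lem.jumps} completes the proof.
\end{proof}

\subsection{Learning the distributions}

\begin{proof}[Proof of Theorem~\ref{th.scheme}]
Each $F_t$ is a sum of at most $h$ distances, and $\sum_{t=1}^{T-1}\ell(t)\le Th$. So the coefficients of all distances in $\Psi_\xi$ sum to at most $13WTh^2/\varepsilon$. Let $L_t$ be $W$ plus half of the coefficients of the distances that involve $\mu_t$. Then $\sum_tL_t\le14WTh^2/\varepsilon$. Differentiating term by term gives a subgradient $g(\xi,\mu)$ of $\Psi_\xi$ whose block $g_t$, belonging to $\mu_t$, has entries in $[-L_t,L_t]$.

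We use the standard bound for exponential weights~\cite[Theorem~2.2]{cbl}. Take any $Q$ loss vectors with at most $M$ entries, all in $[-L_t,L_t]$. With a uniform start and learning rate $\sqrt{2\ln M/Q}/L_t$, the regret against every fixed distribution is at most $L_t\sqrt{2Q\ln M}$.

Let $Q=\lceil400h^4\varepsilon^{-4}\ln M\rceil=O(p\,\varepsilon^{-4}h^6)$, and let every $\mu^1_t$ be uniform. The procedure $\Update(k,t)$ receives $\xi_{\le t}$ and all $\mu^i_s$ with $i\le k$ and $s\le t$. It computes $\mu^{k+1}_t$ with fresh randomness:
\begin{enumerate}
\item Sample a scenario $\xi'$ that continues $\xi_{\le t}$.
\item Extend the received distributions along $\xi'$. To do so, call $\Update(i,s)$ on $\xi'$ for $s=t+1,\dots,T-1$ and $i=1,\dots,k-1$. Let $\mu'$ be the resulting $k$-th iterate.
\item Apply one exponential-weights step to $\mu^k_t$, with loss $\hat g^k_t=g_t(\xi',\mu')$.
\end{enumerate}
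At time $t$, the scheduler calls $\Update(1,t),\dots,\Update(Q,t)$ on the observed prefix. It passes $\bar\mu_t=\frac1Q\sum_{k=1}^Q\mu^k_t$ to the procedure of Lemma~\ref{lem.round}.

Let $\mu^*_t$ be concentrated on the record of an optimal policy. It is a function of $\xi_{\le t}$. Condition on the input of $\Update(k,t)$. This fixes $\mu^k_t$ and $\mu^*_t$. Also, $(\xi',\mu')$ has the same conditional distribution as the true pair $(\xi,\mu^k)$, since the same rules generate both. Therefore
\[
\Ex\langle\hat g^k_t,\mu^k_t-\mu^*_t\rangle=\Ex\langle g_t(\xi,\mu^k),\mu^k_t-\mu^*_t\rangle .
\]
We have $\Ex\Psi_\xi(\mu^*)=\oopt$. By convexity and the regret bound,
\[
\Ex\Psi_\xi(\bar\mu)-\oopt
\le\frac1Q\sum_t\Ex\sum_{k=1}^Q\langle\hat g^k_t,\mu^k_t-\mu^*_t\rangle
\le\frac{14WTh^2}{\varepsilon}\sqrt{\frac{2\ln M}{Q}}
\le\varepsilon WT.
\]
Lemma~\ref{lem.round} gives the bound on the cost.

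By induction on $k$, $\Update(k,t)$ causes at most $(T+1)^{k-1}$ calls, including itself. Each call draws one sample and performs $(MTQ)^{O(1)}$ operations. The total is $\exp(O(p\,\varepsilon^{-4}h^7))$.
\end{proof}

\subsection{Dependence on the accuracy}

\begin{corollary}
\label{cor.eps}
Fix $P\ge2$, and let $\gamma$ be as in Theorem~\ref{th.main}. For all small $\varepsilon$, there is an instance with $P$ processors and $T\le1/\varepsilon$ with the following property. Every scheduler with speed margin $\varepsilon$ whose expected cost is at most $\oopt+\varepsilon WT$ under all forecast models needs $2^{\Omega(\varepsilon^{-1/\gamma})}$ samples.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th.main} with $\delta=1/4$ and $K=\Theta(\varepsilon^{-1/\gamma})$, chosen so that $\varepsilon WT\le1/4$. Here $W=p$, so $\sum_v\omega(v)\le WT$. Let $\tilde\sigma$ be the schedule of a scheduler with speed margin $\varepsilon$ and fewer than $2^{K-1}$ samples. Draw $\theta$ uniformly from $(0,1)$, and define a scheduler at nominal speed by $\sigma(v)=\lceil\tilde\sigma(v)-\theta\rceil$. It is online, since the decisions of $\tilde\sigma$ for $[t,t+1)$ are available at time $t$.

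With probability at least $1-\varepsilon\sum_v\omega(v)\ge3/4$, every task $v$ runs in $\tilde\sigma$ at exactly $\omega(v)$ points of $\theta+\mathbb{Z}$. In that case $\sigma$ is valid. Its cost is the sum of the excess power of $\tilde\sigma$ at these points. In all cases this sum is a nonnegative integer, and its mean is $\Ex\,\CC(\tilde\sigma)$.

Thus $\sigma$ has zero cost with probability at least $3/4-\Ex\,\CC(\tilde\sigma)$. For some model, this probability is at most $1/4$. Then $\Ex\,\CC(\tilde\sigma)\ge1/2>\oopt+\varepsilon WT$.
\end{proof}

\section{Conclusions}
\label{sec.conclusion}

A green budget shared by three resources can express any register game with one register. As a result, following a zero-carbon policy from sampled forecasts can take exponentially many samples, although polynomially many suffice on one processor. For a fixed number of processors, a speed margin together with an additive error brings the cost down to quasi-polynomial.

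These are worst-case statements. The hard forecast models are artificial, and the scheme of Theorem~\ref{th.scheme} is too slow for practical use. The lower bounds show that a polynomial-sample guarantee of zero carbon must rest on assumptions about the forecast or the workflow.

Three questions remain open: the case of two processors without communication, whether Theorem~\ref{th.scheme} holds without the speed margin, and whether its cost can be made polynomial in $T$ for fixed $\varepsilon$.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem.game}}
\label{app.game}

We use $P=m+2$ processors: one per register and two auxiliary processors $A$ and $C$. Let $R=2(m+1)n^4$. We append to the game $m$ moves that reset the registers to $0$ from any value.

\paragraph{Encoding.}
The \emph{position} of a processor is the work it has completed. A \emph{midpoint} is the position halfway through a task of length $2$. The only effect of non-preemption is that a processor at a midpoint must be active in the next time unit. We call a time unit \emph{dark} if its budget is $0$.

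In every scenario, the budgets will sum to the total work. Hence a valid schedule has zero cost if and only if exactly $\budget_t$ processors are active in each time unit $t$. We consider only such schedules.

The horizon is a sequence of blocks. At each block boundary, every processor has a reference position that does not depend on the scenario. Its \emph{offset} is its position minus the reference, and its \emph{value} is half its offset. All offsets are initially $0$. At block boundaries they are even, lie in $[-R,R]$, and sum to $0$.

\paragraph{One block.}
Let $i,j$ be distinct processors, and let $S_i,S_j$ be sets of integers in $[-R/2,R/2]$. The block $\Swap(i,j;S_i,S_j)$ permits exactly the following changes:
\begin{quote}
The values of $i$ and $j$ keep their sum and end in $S_i$ and $S_j$, respectively. All other values stay the same.
\end{quote}
Measure positions from the references at the start of the block. The next reference is $26R$ for $i$ and $j$, and $24R$ for the others. All tasks between the two references have length $1$, with these exceptions. Processor $i$ has a midpoint at $12R$, and $j$ has one at $20R$. On every other processor, tasks of length $2$ cover $[3R,5R+2]$. The budgets form three phases.

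\emph{Phase 1} has $4R$ time units of budget $P$. A processor with offset $d$ reaches the even position $4R+d\in[3R,5R]$.

\emph{Phase 2} repeats the budgets $1,0$ a total of $4R$ times. Every processor other than $i,j$ faces a task of length $2$, so it cannot advance. Processors $i$ and $j$ face unit tasks and can share the $4R$ units of work in any way. They reach positions $6R+d'_i$ and $6R+d'_j$, where $d'_i,d'_j\in[-3R,3R]$ and $d'_i+d'_j$ is the sum of their old offsets. Every integer pair in $[-R,R]^2$ with this sum can be reached.

\emph{Phase 3} has $20R$ time units of budget $P$. After $s$ of them, $i$ is at its midpoint exactly when $s=6R-d'_i$, and $j$ exactly when $s=14R-d'_j$. For each integer $d\in[-3R,3R]$, insert a dark unit after unit $6R-d$ if $d/2\notin S_i$. Insert one after unit $14R-d$ if $d/2\notin S_j$. These dark units exclude precisely the unwanted outcomes. They do not affect the other processors, which by then have reached position $6R\ge5R+2$. Finally, append dark units until this phase has $12R+2$ of them. No processor is at a midpoint at that time.

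The new offsets of $i$ and $j$ are $d'_i$ and $d'_j$, and the other offsets are unchanged. The block lasts $44R+2$ time units. Its budgets sum to $24RP+4R$, which is the total advance of the references. Its tasks do not depend on $S_i$ or $S_j$.

\paragraph{One move.}
Between operations, $A$ has value $0$, and $C$ holds the negative of the sum of the other values. Let $*$ denote all integers in $[-R/2,R/2]$. Define $\Shift(i;D,S)$ as the two blocks
\[
\Swap(A,C;D,*),\qquad\Swap(A,i;\{0\},S).
\]
They add any element of $D$ to the value of $i$, provided that the result is in $S$. In what follows, all values except that of $C$ have absolute value at most $n^4$. So the value of $C$ always lies in $*$.

Let $u\le n^2$ and $E\subseteq[u]\times[u]$, and let the value of $i$ be $x\in[u]$. We \emph{apply $E$ to $i$} by
\begin{gather*}
\Shift\big(i;\,u[u],\,\{x'+uy':(x',y')\in E\}\big),\\
\Shift\big(i;\,-[u],\,u[u]\big),\qquad
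\Shift\big(i;\,(1-u)[u],\,[u]\big).
\end{gather*}
The first shift reaches exactly the values $x+uy$ with $(x,y)\in E$. The second must subtract $x$, which leaves $uy$. The third gives $k+u(y-k)$ for some $k\in[u]$, and this lies in $[u]$ exactly when $k=y$. This implements any move on one register.

For a move on registers $i$ and $j$, proceed as follows.
\begin{enumerate}
\item Apply the relation $x\mapsto nx$ to $i$.
\item Use $\Swap(i,j;\{0\},[n^2])$, so that $j$ holds both values as digits in base $n$.
\item Apply the announced relation to $j$.
\item Use $\Swap(i,j;n[n],[n])$ to separate the digits.
\item Apply the relation $nx\mapsto x$ to $i$.
\end{enumerate}

Each move takes a constant number of blocks, and so $O(R)=O(n^4)$ time units. If $m=1$, only $u=n$ is needed, and $R=4n^2$ suffices. The announcements affect only the sets in the blocks, hence only the budgets.

The work of each processor ends at its last reference. Since the final moves return all values to $0$, every winning play completes all tasks at zero cost. Conversely, the values in a zero-cost schedule at the ends of the moves form a winning play.

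\paragraph{Two processors and one link.}
Let $m=1$, call the processors $p_1,p_2,p_3$, and let $p_3$ have $b$ tasks. Prepend unit tasks $u_1,\dots,u_{b+1}$ on $p_1$, and append a unit task $v$ on $p_2$. Replace the $k$-th task of $p_3$ by a communication from $u_k$ to $v$ of the same length, keeping the order. The link has unit power. Add a unit communication from $u_b$ to the first task of $p_2$, and place it first on the link.

Prepend $b$ time units of budget $1$ followed by one of budget $2$, and append one of budget $1$. The budgets again sum to the total work. In the first $b$ time units, only $p_1$ can be active. In the next one, $p_2$ is still blocked, so $p_1$ and the link are active. From then on, $p_1$, $p_2$ and the link behave as the three independent processors did. The last time unit is left for $v$. The deadline grows by a constant factor.\qed

\subsection{Proof of Theorem~\ref{th.pspace}}
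\label{app.pspace}

Deciding a quantified Boolean formula in conjunctive normal form is PSPACE-hard. We may assume that every variable occurs at most five times. To achieve this, replace its occurrences by new innermost existential variables that are linked to it by a chain of equivalences.

We use Shen's version~\cite{shen} of Shamir's protocol~\cite{shamir92} over a finite field $\FF$. For such a formula it has a polynomial number $K$ of rounds. The verifier holds a claim $c\in\FF$, initially $1$. In each round, the prover sends a univariate polynomial $s$ of degree at most $5$. The verifier applies a polynomial-time test to $c$, $s$ and the earlier coins. It then reveals a uniform coin $r\in\FF$ and sets $c=s(r)$. At the end, it compares $c$ with a value computed from the coins in polynomial time. For a true formula, some prover is always accepted. For a false formula, every prover is accepted with probability at most $5K/|\FF|$.

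Let $|\FF|$ be the smallest power of two that is at least $5K/\delta$. Use one register with $|\FF|^6$ values, which holds a polynomial of degree at most $5$. A claim is stored as a constant polynomial. The first move sets the register to $1$. Each round has two moves. One allows the change from $c$ to any $s$ that passes the test. The other reveals $r$ and allows only the change from $s$ to $s(r)$. A last move is possible only from the correct final claim.

Lemma~\ref{lem.game} converts this game into an instance with three processors and polynomial $T$. The simulator draws the missing coins and computes the budgets, which takes polynomial time. Provers correspond to policies, and acceptance corresponds to zero cost.\qed

\subsection{Proof of Lemma~\ref{lem.jumps}}
\label{app.jumps}

For real $\tau\in[t,t+1)$, interpolate linearly from $X_t$ to $X'_{t+1}$. The result is the state of a valid schedule at time $\tau$. The \emph{progress} of a task is the amount of it that is complete in this state. The progress of a path of $G_c$ is the sum over its tasks.

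In a valid schedule, at most one task of a path runs at a time. Hence the progress of a path grows at a rate in $[0,1]$ between jumps. At a jump it changes by at most the size of the jump, because both states are reachable from a common state in that many steps.

\paragraph{The schedule.}
Let $\rel(v)$ be the first time at which the progress of $v$ is at least $\varepsilon\omega(v)/2$. At time $\tau\le\LST(v)+\omega(v)$, every valid schedule has completed at least $\tau-\LST(v)$ units of $v$. So $\rel(v)\le\LST(v)+\varepsilon\omega(v)/2$. Also $\rel(u)\le\rel(v)$ for $(u,v)\in E_c$. Set
\[
\tilde\sigma(v)=\max\Big(\rel(v),\ \max_{(u,v)\in E_c}\{\tilde\sigma(u)+(1-\varepsilon)\omega(u)\}\Big).
\]
This rule is online and respects the dependencies. Since $\LST(u)+\omega(u)\le\LST(v)$ on every edge, induction gives $\tilde\sigma(v)\le\LST(v)+\varepsilon\omega(v)/2$. So the deadline is met.

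\paragraph{Clean times.}
Let $B[a,\tau]$ be the total size of the jumps in $[a,\tau]$. Call $\tau$ \emph{clean} if $B[a,\tau]\le\varepsilon(\tau-a)/4$ for all $a\le\tau$. The other times have measure at most $4B/\varepsilon$. To see this, let each jump of size $\ell$ bring $4\ell/\varepsilon$ units of work to a server of unit speed. At a time that is not clean, this server is busy.

It remains to show that a task $v$ that runs in $\tilde\sigma$ at a clean time $\tau$ also runs in the virtual run at time $\tau$. The excess power of $\tilde\sigma$ is then at most that of the virtual run at clean times, and at most $W$ at the other times.

Trace the definition of $\tilde\sigma(v)$ backward. This gives a path $u_1,\dots,u_k=v$ that is executed without a pause from time $a=\rel(u_1)$. Let $\Omega$ be the sum of its nominal running times. Then $\tau-a<(1-\varepsilon)\Omega$, and so $B[a,\tau]<\varepsilon\Omega/4$. Before time $a$, the progress of the path is less than $\varepsilon\omega(u_1)/2$. At any time $\tau'\in[a,\tau]$, its progress is therefore at most
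\begin{equation}
\label{eq.progress}
\varepsilon\omega(u_1)/2+(\tau'-a)+\varepsilon\Omega/4 .
\end{equation}
For $\tau'=\tau$, this is less than $\Omega$. So $v$ is not complete in the virtual run at time $\tau$.

Next we show that $\Omega\le2\omega(v)$. This is clear if $k=1$. Otherwise, let $\Omega'=\Omega-\omega(v)\ge\omega(u_1)$. We have $a\le\rel(v)\le a+(1-\varepsilon)\Omega'\le\tau$, and the progress of the path at time $\rel(v)$ is at least $\Omega'$. By~\eqref{eq.progress},
\[
\Omega'\le\varepsilon\Omega'/2+(1-\varepsilon)\Omega'+\varepsilon\Omega/4 .
\]
This gives $\Omega'\le\Omega/2$, as required.

It follows that $B[a,\tau]<\varepsilon\omega(v)/2$. The progress of $v$ is at least $\varepsilon\omega(v)/2$ at time $\rel(v)\in[a,\tau]$, and only jumps can decrease it. So it is still positive at time $\tau$. Thus $v$ has started and is not complete in the virtual run, which means that it is running.\qed

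\end{document}
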